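# A sharp information bound for convex programs, and the optimality of weighted composite quantile regression in partial functional linear models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted composite quantile regression (WCQR) with nonnegative weights is one of many convex methods for partial functional linear regression. We ask whether another convex method can be more efficient. We allow every well-posed convex program in the residual vector and the parameters that is chosen independently of the sample. It need not be additive, symmetric or smooth, and it may be designed with knowledge of the error density. For Gaussian covariates, and for error densities that have finite Fisher information or can be approximated uniformly in ratio by such densities, we prove that no such program extracts more than the antitonic information of the errors. This gives sharp lower bounds for the scalar coefficients and, under polynomial eigenvalue decay, for the joint quadratic risk over Sobolev ellipsoids. For smoothness at least 1/2, a penalized WCQR estimator tuned with the true distributions comes arbitrarily close to both bounds. It follows that convex programs can be Fisher efficient only for log-concave errors, and that for some continuous error densities they all lose a power of the sample size.

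**Keywords:** partial functional linear regression, weighted composite quantile regression, convex program, antitonic information, minimax lower bound

**MSC 2020:** 62J05, 62G20, 62C20, 62R10

## 1 Introduction

The partial functional linear regression model of Shin [1] relates a scalar response to a vector and a curve:

$$Y=Z^{\mathrm T}\theta+\int_0^1X(t)\beta(t)\,\mathrm dt+\varepsilon. \tag{1}$$

Here $Z\in\mathbb R^p$, the centered curve $X$ and the slope function $\beta$ lie in $\mathbb H=L^2[0,1]$, and the error $\varepsilon$ is independent of $(Z,X)$, with density $f$ and distribution function $F$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb H$, and $|\cdot|$ for the Euclidean norm.

Least squares on functional principal components has the optimal rate under normal errors [1,2], but it can be inefficient under other errors. One remedy combines quantile losses at several levels [3,4] and optimizes their weights [5,6]. Cao and Sun [7] brought this method to model (1), with nonnegative weights so that the criterion stays convex. They compared it by simulation with least squares, median regression, rank regression and unweighted composite quantile regression. It was competitive for symmetric errors and best for asymmetric ones. Signed weights and nonmonotone rank scores can approach the Cramér–Rao bound [8,9], but the corresponding criteria are no longer convex.

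All five methods compared in [7] are convex programs. This raises the question of whether *any* convex program can improve on WCQR.

The closest earlier result is due to Feng, Kao, Xu and Samworth [10]. They minimized the asymptotic variance formula over additive criteria $\sum_i\rho(r_i)$ with a fixed convex $\rho$. The minimum is $1/i^*$, where $i^*$ is their *antitonic information*. It is smaller than the Fisher information unless $f$ is log-concave. In proportional dimension, Bean et al. [11] optimized over additive convex losses, and Celentano and Montanari [12] proved a barrier for convex penalties combined with squared loss.

These results do not apply to a general convex function of the $n$ residuals. Such a function can be a rank dispersion [13], a U-statistic of growing order, an arbitrary norm, or the maximum of exponentially many affine functions. Its minimizer need not be asymptotically linear, so there is no variance formula to optimize. Classical lower bounds do not help either, because they involve the Fisher information. To our knowledge, it was not known whether the loss of efficiency found in [10] is caused by convexity or by additivity.

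We show that it is caused by convexity. The results hold under the error condition (A1) of Section 3.

(I) In regression on one centered, continuously distributed covariate satisfying (A2), we prove an information inequality with $i^*$ in place of the Fisher information. It holds uniformly over all convex functions of the residuals and the parameter.

(II) We deduce lower bounds in model (1) for Gaussian covariates and for certain designs with independent components. One is a local minimax bound for $\theta$. The other is the bound of Pinsker [14] with noise variance $1/i^*$. For normal errors and unrestricted estimators, the Pinsker constant of functional regression was found by Meister [15].

(III) For Gaussian covariates, a penalized WCQR program with known tuning comes arbitrarily close to both bounds. Thus the quadratic program used in [7] to select the weights computes, as the number of levels grows, the best variance available to any convex program.

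The main new step concerns the gradient of an arbitrary convex function at a random point with independent, identically distributed coordinates. We show that its inner products with coordinatewise functions of that point behave as if it were a coordinatewise increasing function (Lemmas A.1 and A.2). We combine this with two classical devices: locating a minimizer by the sign of a derivative [16], and the Ziv–Zakai argument [17,18].

Section 2 defines the estimators and Section 3 states the theorems. Section 4 treats the weights, Section 5 gives examples and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Method

Let $(Z_i,X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1). For $(\vartheta,b)\in\mathbb R^p\times\mathbb H$, let $r(\vartheta,b)$ be the vector of residuals $Y_i-Z_i^{\mathrm T}\vartheta-\langle X_i,b\rangle$.

A *program* is a convex function $\mathcal L:\mathbb R^n\times\mathbb R^p\times\mathbb H\to[0,\infty]$. It defines the *convex estimator*

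$$(\hat\theta,\hat\beta)=\arg\min_{\vartheta,b}\ \mathcal L\{r(\vartheta,b),\vartheta,b\}. \tag{2}$$

We require (2) to be well posed. That is, under every parameter value, almost surely, the minimum is finite and attained, and every minimizing sequence converges weakly to the measurable estimator $(\hat\theta,\hat\beta)$. Some requirement of this kind is needed, since every estimator minimizes $\mathcal L\equiv0$.

Nonnegativity is no restriction, because $\mathcal L$ can be replaced by $e^{\mathcal L}$. Constraints are expressed by the value $\infty$. Auxiliary variables that enter in a jointly convex way, such as intercepts or a concomitant scale, can be minimized out. The program may depend on $n$, on $f$, on the law of the covariates and on data independent of the sample. In Theorem 3.2 it may also depend on $X_1,\dots,X_n$.

Let $J=f\circ F^{-1}$. Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. Define

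$$i^*=\min\Big\{\int_0^1\Lambda'(u)^2\,\mathrm du:\ \Lambda\in H_0^1,\ \Lambda\ge J\Big\}. \tag{3}$$

The minimizer $\Lambda^*$ is the least concave majorant of $J$, so $i^*$ is the antitonic information of [10].

We next define the WCQR program. Put $\tau_k=k/(q+1)$, $f_k=J(\tau_k)$ and $\Omega_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$ for $k,l\le q$. As in [7], let the weights $\omega$ attain

$$\sigma_q^2=\min\Big\{\omega^{\mathrm T}\Omega\omega:\ \omega\ge0,\ \sum_k\omega_kf_k=1\Big\}. \tag{4}$$

With $\rho_\tau(x)=x\{\tau-1(x<0)\}$, the WCQR criterion is

$$D(r)=\min_{c\in\mathbb R^q}\ \frac1n\sum_{k=1}^q\omega_k\sum_{i=1}^n\rho_{\tau_k}(r_i-c_k).$$

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the eigenvalues of the covariance operator of $X$, and let $\{\phi_j\}$ be its orthonormal eigenbasis. A subscript $j$ on an element of $\mathbb H$ denotes its coefficient on $\phi_j$. For $s,Q>0$, set

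$$\Theta=\Big\{(\theta,\beta):\ |\theta|^2\le Q,\ \sum_jj^{2s}\beta_j^2\le Q\Big\}.$$

Define the real cut-off $m$, the weights $w_j$ and the Pinsker risk $\mathcal P_n$ by

$$\frac1{ni^*}\sum_{j<m}\frac{j^s(m^s-j^s)}{\lambda_j}=Q,\qquad w_j=\{1-(j/m)^s\}_+,\qquad \mathcal P_n=\frac1{ni^*}\sum_j\frac{w_j}{\lambda_j}. \tag{5}$$

Fix $\alpha\in(0,1)$. Put $\tilde w_j=1$ for $j\le\alpha m$ and $\tilde w_j=w_j$ otherwise. The penalized WCQR program is

$$\mathcal L(r,\vartheta,b)=D(r)+\frac12\sum_{j<m}\lambda_j(\tilde w_j^{-1}-1)b_j^2+\frac{|\vartheta|^2+\|b\|^2}{n} \tag{6}$$

for $b\in\operatorname{span}\{\phi_j:j<m\}$, and $\mathcal L=\infty$ otherwise. The last term only serves to make the program well posed.

## 3 Assumptions and asymptotic results

Let $I(f)$ be the Fisher information for location, so that $I(f)<\infty$ exactly when $\sqrt f\in H^1(\mathbb R)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The letter $C$ denotes a generic constant. We use the following assumptions.

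**(A1)** For every $\gamma>0$ there is a continuous density $f_0$ with $I(f_0)<\infty$ and $(1-\gamma)f_0\le f\le(1+\gamma)f_0$.

**(A2)** The law $G$ on $\mathbb R$ has no atoms, mean zero, variance one and a finite fourth moment. If $I(f)=\infty$, it is also symmetric.

**(A3)** $Z=\eta+\langle g,X\rangle$, where $g\in\mathbb H^p$, and $\eta$ is independent of $X$ and centered, with positive definite covariance $\Sigma$.

**(A4)** $X=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$, where the $\xi_j$ are i.i.d. with a law satisfying (A2), and $\lambda_j\asymp j^{-a}$ for some $a>1$.

**Remark 1.** Assumption (A1) holds whenever $I(f)<\infty$. It is preserved when $f$ is multiplied by $e^h$ and renormalized, for any bounded uniformly continuous $h$. It therefore allows cusps and nowhere differentiable densities. Under (A1), $f$ is bounded and uniformly continuous, so $J$ is continuous [10, Lemma 1]. Moreover,

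$$f_0=\Lambda_0\circ F,\qquad\text{where }\Lambda_0(u)=\int_0^u(f_0'/f)\circ F^{-1}\ \text{ belongs to }H_0^1. \tag{7}$$

Since $(1+\gamma)\Lambda_0\ge J$, we have $0<i^*<\infty$.

The basic inequality concerns the simple regression

$$Y_i=\mu V_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{8}$$

in which the $V_i$ are i.i.d. with law $G$ and independent of the errors.

**Theorem 3.1.** *Assume (A1) and (A2). There is a sequence $\kappa_n\to0$, depending only on $f$ and $G$, with the following property.*

*Let $\mu\sim N(\mu_0,v/n)$ be independent of $(V,\varepsilon)$, with any $\mu_0\in\mathbb R$ and $v>0$. Let $\Psi:\mathbb R^n\times\mathbb R\to[0,\infty]$ be any convex function such that $x\mapsto\Psi(Y-xV,x)$ almost surely has a unique minimizer $\hat\mu$. Then*

$$P\big(\sqrt n\,|\hat\mu-\mu|\ge t\big)\ \ge\ 2\Phi\Big(-t\sqrt{i^*+1/v}\Big)-\kappa_n\qquad\text{for all }t>0. \tag{9}$$

Apart from $\kappa_n$, the right side is the Bayes error probability for one observation from $N\{\mu,1/(ni^*)\}$. The uniformity in $\Psi$ lets us minimize out any number of nuisance parameters. We first record the consequence for ordinary linear regression, where the bound holds at every parameter value.

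**Corollary 3.1.** *Assume (A1), and let $Y=Z^{\mathrm T}\theta+\varepsilon$ with $Z\sim N_p(0,\Sigma)$. The dimension $p$ and the positive definite matrix $\Sigma$ may depend on $n$. Let $L:\mathbb R^n\to[0,\infty]$ be any convex function, and suppose that $L\{r(\vartheta)\}$ almost surely has a unique minimizer $\hat\theta$. Then, for all $\theta$, $e\ne0$ and $t>0$,*

$$P\Big\{\sqrt n\,|e^{\mathrm T}(\hat\theta-\theta)|\ge t\,(e^{\mathrm T}\Sigma^{-1}e/i^*)^{1/2}\Big\}\ \ge\ 2\Phi(-t)-\kappa_n .$$

From now on $p$ and the law of the covariates are fixed. For $e\ne0$, put $d=\Sigma^{-1}e/(e^{\mathrm T}\Sigma^{-1}e)^{1/2}$.

**Theorem 3.2.** *Assume (A1) and (A3). Suppose that $V=d^{\mathrm T}\eta$ has a law satisfying (A2) and is independent of $\eta-\Sigma d\,V$. This holds for every $e$ when $\eta$ is Gaussian.*

*Consider any sequence of convex estimators, whose programs may depend on $X_1,\dots,X_n$. Let $U_{n,K}$ be the ball of radius $K/\sqrt n$ around any fixed point of $\mathbb R^p\times\mathbb H$. Then, for every $t>0$,*

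$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{(\theta,\beta)\in U_{n,K}}P\Big\{\sqrt n\,|e^{\mathrm T}(\hat\theta-\theta)|\ge t\,(e^{\mathrm T}\Sigma^{-1}e/i^*)^{1/2}\Big\}\ \ge\ 2\Phi(-t).$$

Write $\ell=|\hat\theta-\theta|^2+\|\hat\beta-\beta\|^2$ for the joint loss.

**Theorem 3.3.** *Assume (A1), (A3) and (A4). Every sequence of convex estimators whose programs are independent of the sample satisfies*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{(\theta,\beta)\in\Theta}E\min(\ell/\mathcal P_n,M)\ \ge\ 1 .$$

**Theorem 3.4.** *Assume (A1), (A3) and (A4), with Gaussian $\eta$ and $X$, and let $s\ge1/2$. For every $\gamma>0$ there are $q$ and $\alpha$ such that $\sigma_q^2\le(1+\gamma)/i^*$ and the solution of (6) satisfies*

(i) $\sqrt n(\hat\theta-\theta)\to N(0,\sigma_q^2\Sigma^{-1})$ *in distribution;*

(ii) $E\min(\ell/\mathcal P_n,M)\le1+\gamma+o(1)$ *for every $M$.*

*For each fixed $K$, both statements hold uniformly over parameters within distance $K/\sqrt n$ of $\Theta$.*

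**Remark 2.** Under the assumptions of Theorem 3.4, both lower bounds are therefore sharp. From (5),

$$m\asymp n^{1/(2s+a+1)},\qquad \mathcal P_n\asymp m^{a+1}/n\asymp n^{-2s/(2s+a+1)}.$$

This is the rate in [2,7], whose smoothness index equals $s+1/2$. Theorem 3.2 allows empirical principal components, so it covers all five estimators compared in [7] once their tuning parameters are fixed. Theorem 3.3 allows population principal components or components estimated from separate data. It does not cover components estimated from the same sample.

**Remark 3.** No bound of this kind can hold if the program may depend freely on the covariate of interest. In (8), let $T$ be any twice continuously differentiable estimator with $T(y+xV)=T(y)+x$ and $\|\nabla^2T\|_{\mathrm{op}}\le C$. Let $\Pi$ be the projection onto $V^\perp$. Since $(\nabla^2T)V=0$, the function

$$L(r)=\{1+T(r)^2\}^{1/2}+\tfrac C2|\Pi r|^2$$

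is convex, and $L(Y-xV)$ is minimized exactly at $x=T(Y)$.

## 4 Computational issues

The bounds of Section 3 range over all convex functions on $\mathbb R^n$, but their constant can be computed from the small quadratic program (4). The following is a discrete counterpart of [10, Theorem 2].

**Proposition 4.1.** *Under (A1), $\sigma_q^2\ge1/i^*$, and $\sigma_q^2\to1/i^*$ as $q\to\infty$.*

*Proof.* Problem (4) is feasible for large $q$. For its solution $\omega$, put

$$\Lambda_q(u)=\sigma_q^{-2}\sum_k\omega_k\{\min(u,\tau_k)-u\tau_k\}.$$

The Karush–Kuhn–Tucker conditions say that $\Lambda_q(\tau_k)\ge f_k$, with equality when $\omega_k>0$. The kernel $\min(u,\tau)-u\tau$ reproduces $H_0^1$. Hence $\int\Lambda_q'^2=\sigma_q^{-2}$ and

$$1\le\sum_k\omega_k\Lambda^*(\tau_k)=\sigma_q^2\int\Lambda_q'\Lambda^{*\prime}\le\sigma_q\sqrt{i^*}.$$

So $\{\Lambda_q\}$ is bounded in $H_0^1$. Every weakly convergent subsequence converges uniformly, and its limit dominates $J$ because $J$ is continuous. Weak lower semicontinuity of the norm gives $\liminf\sigma_q^{-2}\ge i^*$. ∎

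The proof also shows that $f_k>0$ whenever $\omega_k>0$. With the usual slack variables, (6) is a finite convex quadratic program. It uses $f$, the covariance of $X$ and $(s,Q)$, as its competitors may. We do not study adaptation to these quantities. Adaptation to $f$ in the linear model is treated in [10].

## 5 Examples

**Example 1 (regular errors).** If $I(f)<\infty$, then $i^*\le I(f)$, with equality exactly when $f$ is log-concave [10, Theorem 2]. For every other such $f$, Corollary 3.1 and Theorem 3.2 show that no convex program reaches the Cramér–Rao variance. This applies to the $t(3)$ and lognormal errors used in [7]. For Cauchy errors, the efficiency $i^*/I(f)\approx0.878$ computed in [10] for additive losses is the limit for all convex programs.

**Example 2 (a gap in rate).** Consider (8) with standard normal $V_i$, $|\mu|\le1$ and

$$f(x)\propto\exp(-|x|^\varsigma),\qquad 0<\varsigma<1/2 .$$

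Cusps of this type were studied in [19]. Assumption (A1) holds, because $(x^2+\gamma)^{\varsigma/2}\to|x|^\varsigma$ uniformly as $\gamma\to0$.

The function $J$ is convex on each half of $[0,1]$. So $\Lambda^*$ is the tent of height $f(0)$, and $i^*=4f(0)^2$. By Theorem 3.1, no convex program improves on median regression, whose rate is $n^{-1/2}$.

Unrestricted estimators do much better. Splitting the integral at $|x|=2|t|$ gives

$$\int\{\sqrt{f(x-t)}-\sqrt{f(x)}\}^2\,\mathrm dx\asymp\min(|t|^{1+2\varsigma},1).$$

The squared Hellinger distance between the laws of $(V_1,Y_1)$ under $\mu$ and $\mu'$ is therefore of order $|\mu-\mu'|^{1+2\varsigma}$. In an i.i.d. model of finite Hellinger metric dimension, some estimator has squared Hellinger risk $O(1/n)$ [20,21]. Here that estimator has rate $n^{-1/(1+2\varsigma)}$. The exponent tends to $-1$ as $\varsigma\to0$.

## 6 Conclusion

For Gaussian covariates and errors satisfying (A1), the antitonic information plays the same role for convex programs that the Fisher information plays for arbitrary estimators. Under the assumptions of Theorem 3.4, WCQR with nonnegative weights approaches the resulting bounds for both parts of model (1).

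The lower bounds do not cover general dependent designs, covariates with atoms, error densities with jumps, or programs tuned on the responses to which they are applied.

## Appendix

### A Proof of Theorem 3.1

Call a Borel map $\nu:\mathbb R^n\to\mathbb R^n$ with $|\nu|\le1$ *quasi-monotone* if

$$\min\{\nu(x)^{\mathrm T}(y-x),\ \nu(y)^{\mathrm T}(x-y)\}\le0\qquad\text{for all }x,y.$$

Functions on $\mathbb R$ act on vectors coordinatewise. The notation $A_n\le B_n+o_p(1)$ means that $(A_n-B_n)_+\to0$ in probability. Put $S^*=-\Lambda^{*\prime}\circ F$, so that $\int S^{*2}\,\mathrm dF=i^*$.

**Lemma A.1.** *Let $\nu$ be quasi-monotone, and let the random vector $R$ have covariance at most $\sigma^2$ times the identity, where $\sigma>0$. Then, for every $\lambda>0$,*

$$P\{\nu(R)^{\mathrm T}(R-ER)\le-\lambda\sigma\}\le2/\lambda^2 .$$

*Proof.* Let $B=\{x:\nu(x)^{\mathrm T}(x-ER)\le-\lambda\sigma\}$, and let $R'$ be an independent copy of $R$. For $x\in B$, Chebyshev's inequality gives $P\{\nu(x)^{\mathrm T}(R'-x)\le0\}\le\lambda^{-2}$. By quasi-monotonicity and symmetry,

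$$P(R\in B)^2\le2P\{R\in B,\ \nu(R)^{\mathrm T}(R'-R)\le0\}\le2\lambda^{-2}P(R\in B).\qquad∎$$

**Lemma A.2.** *Let $R\in\mathbb R^n$ have i.i.d. coordinates with density $p_n$. Suppose that, for some sets $B_n$,*

$$\int|p_n-f|\to0,\qquad n\int_{B_n}p_n\to0,\qquad p_n\le Cf\ \text{ outside }B_n. \tag{A.1}$$

*Let $\nu=\nu_n$ be any sequence of quasi-monotone maps. If $\Lambda\in H_0^1$ is nonnegative and $h=-\Lambda'\circ F$, then*

$$n^{-1/2}\nu(R)^{\mathrm T}h(R)\ge-o_p(1). \tag{A.2}$$

*Proof.* Let $\mathcal K$ be the set of all $h\in L^2(F)$ that satisfy (A.2). It is a convex cone. It is also closed. Indeed, with probability tending to one no $R_i$ lies in $B_n$, and the expectation of $n^{-1}|h(R)-\tilde h(R)|^2$ on that event is at most $C\int(h-\tilde h)^2\,\mathrm dF$.

Let $A$ be a bounded Borel set of positive $F$-measure. Put $\bar x_A=E(\varepsilon\mid\varepsilon\in A)$ and $h_A(x)=(x-\bar x_A)1_A(x)$. We show that $h_A\in\mathcal K$.

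Condition on the set $\{i:R_i\in A\}$ and on all the other coordinates. The coordinates of $R$ are then independent, with variances at most $\operatorname{diam}(A)^2$. After centering they equal

$$\{R_i-E(R_1\mid R_1\in A)\}1_A(R_i).$$

By Lemma A.1, the inner product of this vector with $\nu(R)$ is at least $-O_p(1)$. Since $E(R_1\mid R_1\in A)\to\bar x_A$, we obtain $h_A\in\mathcal K$.

Now let $\psi\in L^2(F)$ have nonnegative inner product with every member of $\mathcal K$. Then $\operatorname{Cov}\{\varepsilon,\psi(\varepsilon)\mid\varepsilon\in A\}\ge0$ for every $A$ as above. Suppose that the support of $(\varepsilon,\psi(\varepsilon))$ contains two points $(x_1,y_1)$ and $(x_2,y_2)$ with $(x_1-x_2)(y_1-y_2)<0$. Because $F$ has no atoms, there are sets $A_1,A_2$ of equal positive measure on which $(x,\psi(x))$ is arbitrarily close to the respective point. The conditional covariance on $A_1\cup A_2$ is then arbitrarily close to $(x_1-x_2)(y_1-y_2)/4<0$, a contradiction.

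Thus $\psi\circ F^{-1}$ is almost everywhere nondecreasing, and it is an $L^2$ limit of nondecreasing step functions. Since $\int_0^1\Lambda'=0$ and $-\int_u^1\Lambda'=\Lambda(u)\ge0$, it follows that $\int\psi\,(-\Lambda'\circ F)\,\mathrm dF\ge0$. So no linear functional separates $-\Lambda'\circ F$ from the closed convex cone $\mathcal K$, and $-\Lambda'\circ F\in\mathcal K$. ∎

**Lemma A.3.** *Assume (A1) and (A2). Let $R=\varepsilon+\delta V$, where $0<\delta=O(n^{-1/2})$. Let $\nu=\nu_n(R)$ for any sequence of quasi-monotone maps $\nu_n$.*

(a) *The density of $R_1$ satisfies (A.1).*

(b) *If $I(f)<\infty$, the total variation distance between the laws of the vectors $R$ and $\varepsilon$ tends to zero.*

(c) *On an enlarged space there is $V'\sim G^{\otimes n}$, independent of $R$, such that*

$$\nu^{\mathrm T}V\le\nu^{\mathrm T}V'+\delta\,\nu^{\mathrm T}S^*(R)+o_p(1).$$

*Proof.* The density of $R_1$ is $p_n(x)=\int f(x-\delta y)\,G(\mathrm dy)$, which tends to $f$ in $L^1$. Given $R_1=x$, the variable $V_1$ has density $q_x(y)=f(x-\delta y)/p_n(x)$ with respect to $G$. For a function $h$, write

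$$M_h(x)=\frac1{p_n(x)}\int y\,h(x-\delta y)\,G(\mathrm dy).$$

Thus $E(V\mid R)=M_f(R)$. Fix $\gamma\in(0,1/3)$, take $f_0$ from (A1), and put $u=\sqrt{f_0}$ and $S_0=-f_0'/f$. The constants $C$ in this proof do not depend on $\gamma$.

*Step 1: an exceptional set.* Let $\varrho(x)$ and $\varrho_1(x)$ be the norms in $L^2\{(1+y^2)G(\mathrm dy)\}$ of

$$u(x-\delta y)-u(x)\qquad\text{and}\qquad u(x-\delta y)-u(x)+\delta yu'(x),$$

respectively. The $L^2(\mathbb R)$ norm of $u(\cdot-t)-u+tu'$ is $o(|t|)$ as $t\to0$, and it is always at most $2|t|\,\|u'\|_2$. Since $G$ has a fourth moment, dominated convergence gives

$$\int\varrho_1^2=o(\delta^2),\qquad \varrho\le C\delta|u'|+\varrho_1,\qquad \int\varrho^2=O(\delta^2).$$

For fixed $a_0>0$ let $B=\{\varrho\ge a_0u\}$. We have $\int_Bu'^2\to0$, because $\varrho\to0$ in $L^2$ and $u'=0$ almost everywhere on $\{u=0\}$. Hence $\int_B\varrho^2=o(\delta^2)$. On $B$, both $f$ and $p_n$ are at most $C(1+a_0^{-2})\varrho^2$. So we can let $a_n\to0$ slowly enough that $B_n=\{\varrho\ge a_nu\}$ satisfies

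$$\int_{B_n}(f+p_n)=o(1/n). \tag{A.3}$$

With probability tending to one, no coordinate of $R$ lies in $B_n$.

*Step 2: expansions outside $B_n$.* For $x\notin B_n$,

$$\int(1+y^2)\,|f_0(x-\delta y)/f_0(x)-1|\,G(\mathrm dy)\le Ca_n.$$

With (A1), this gives, for large $n$,

$$C^{-1}\le \frac{p_n(x)}{f(x)}\le C,\qquad \int(1+y^2)|q_x(y)-1|\,G(\mathrm dy)\le C(\gamma+a_n). \tag{A.4}$$

This proves (a). Expanding the square $u(x-\delta y)^2$ gives, for $k=0,1$,

$$\int y^k\{f_0(x-\delta y)-f_0(x)\}\,G(\mathrm dy)=-k\delta f_0'(x)+O\big[u(x)\{\varrho_1(x)+a_n\varrho(x)\}\big]. \tag{A.5}$$

The squared remainder divided by $f_0$ has integral $o(\delta^2)$ over $B_n^c$.

If $I(f)<\infty$, take $f_0=f$ and $k=0$. By (A.3) and (A.5), the squared Hellinger distance between $p_n$ and $f$ is $o(1/n)$. This proves (b).

In general, take $k=1$. The ratio $f/p_n$ is bounded on $B_n^c$ and tends to one in $F$-measure. Hence $\int_{B_n^c}(M_{f_0}-\delta S_0)^2p_n=o(\delta^2)$, and so

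$$|M_{f_0}(R)-\delta S_0(R)|=o_p(1).$$

By (7), $S_0=-\Lambda_0'\circ F$, and $(1-\gamma)^{-1}\Lambda^*-\Lambda_0\ge0$. Lemma A.2 therefore yields

$$\nu^{\mathrm T}M_{f_0}(R)\le(1-\gamma)^{-1}\delta\,\nu^{\mathrm T}S^*(R)+o_p(1). \tag{A.6}$$

*Step 3: the rough part of $f$.* Write $f=(1+\gamma)f_0-3\gamma h$. Then $0\le h\le f$. Draw marks $\chi_i\in\{0,1\}$, conditionally independently, with

$$P(\chi_i=1\mid\varepsilon,V)=h(\varepsilon_i)/f(\varepsilon_i),$$

and put $U=\sum_i\nu_i\chi_iV_i$. We examine $U$ under two different conditionings.

First condition on $\varepsilon$, the marks and the unmarked $V_i$. The centered version of $R$ is then $\delta(\chi_iV_i)_{i\le n}$. Lemma A.1 gives $P(U\le-\gamma^{-1/2})\le2\gamma$.

Next condition on $R$. The summands of $U$ are then independent, and $E(U\mid R)=\nu^{\mathrm T}M_h(R)$. By (A.4), $\operatorname{Var}(U\mid R)\le C$ when no coordinate of $R$ lies in $B_n$. Combining the two facts with Chebyshev's inequality,

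$$P\{\nu^{\mathrm T}M_h(R)\le-2\gamma^{-1/2}\}\le C\gamma+o(1).$$

Together with (A.6), this shows that outside an event of probability $C\gamma+o(1)$,

$$\nu^{\mathrm T}M_f(R)\le\frac{1+\gamma}{1-\gamma}\,\delta\,\nu^{\mathrm T}S^*(R)+6\sqrt\gamma+o_p(1). \tag{A.7}$$

*Step 4: coupling.* Given $R$, couple each $V_i$ maximally with a variable $V_i'\sim G$, independently over $i$. This construction does not involve $\gamma$, and

$$E\{(V_i-V_i')^2\mid R\}\le2\int y^2|q_{R_i}-1|\,\mathrm dG.$$

Thus $\nu^{\mathrm T}(V-V')$ has conditional mean $\nu^{\mathrm T}M_f(R)$. By (A.4), its conditional variance is at most $C(\gamma+a_n)$ with probability tending to one. Part (a) gives $\delta|S^*(R)|=O_p(1)$. Since $\gamma$ is arbitrary, (A.7) proves (c). ∎

**Proof of Theorem 3.1.** Write $P_\mu$ for probability at a fixed parameter value. Fix $T>0$. For $t\in(0,T]$, put $\delta=t/\sqrt n$ and $t_*=t\sqrt{i^*}$. We first prove that

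$$\pi_+P_{z+\delta}(\hat\mu\le z)+\pi_-P_{z-\delta}(\hat\mu\ge z)\ \ge\ \int\min\{\pi_+\varphi(y-t_*),\,\pi_-\varphi(y+t_*)\}\,\mathrm dy-o(1). \tag{A.8}$$

The claim is uniform in $\Psi$, in $t\le T$, in weights $\pi_\pm\ge0$ with sum one, and in all $z$ such that the minimizer is almost surely unique under $P_{z\pm\delta}$. By Fubini's theorem, almost every $z$ has this property. It suffices to prove (A.8) along an arbitrary sequence of these objects.

*Step 1: a supporting hyperplane.* Let $\mathcal D=\{\Psi<\infty\}$. For $r\in\mathbb R^n$, put $x=(r,z)$ and define $(\nu(r),c(r))\in\mathbb R^n\times\mathbb R$ as follows.

- If $x$ is interior to $\mathcal D$, take the subgradient of $\Psi$ at $x$ with least norm.
- Otherwise, take a unit outer normal at $x$ to the convex set $\{x':\operatorname{dist}(x',\mathcal D)\le\operatorname{dist}(x,\mathcal D)\}$. The sets of such normals are nonempty and compact, with closed graph, so the choice can be made Borel.

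Rescale the pair by a positive factor so that $|\nu(r)|\in\{0,1\}$.

The map $\nu$ is quasi-monotone. For two interior points, the required inequality holds at the point where $\Psi$ is larger. For two noninterior points, it holds at the point farther from $\mathcal D$. For a mixed pair, it holds at the noninterior point.

Let $R=Y-zV$, $\nu=\nu(R)$ and $c=c(R)$. The point $(Y-\hat\mu V,\hat\mu)$ lies in $\mathcal D$, and the value of $\Psi$ there is at most $\Psi(R,z)$. Hence

$$(\hat\mu-z)(c-\nu^{\mathrm T}V)\le0. \tag{A.9}$$

If $\nu=0$ and $c=0$, then $(R,z)$ is a global minimizer of $\Psi$, so $\hat\mu=z$.

*Step 2: the two-point inequality.* Under $P_{z+\delta}$ we have $R=\varepsilon+\delta V$. Truncating $S^*$ and using (A.1) shows that

$$n^{-1}|S^*(R)|^2\to i^*,\qquad n^{-1/2}\max_i|S^*(R_i)|\to0$$

in probability. Take a new sequence $a_n\to0$ and put

$$\sigma^2=\sum_{|\nu_i|\le a_n}\nu_i^2,\qquad A=\sum_{|\nu_i|>a_n}\nu_iV_i' .$$

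The coordinates with $|\nu_i|>a_n$ satisfy $\sum|\nu_i|\le1/a_n$. If $a_n\to0$ slowly enough, their contribution to $\delta\nu^{\mathrm T}S^*(R)$ is $o_p(1)$. The Cauchy–Schwarz inequality on the remaining coordinates gives $\delta\nu^{\mathrm T}S^*(R)\le\sigma t_*+o_p(1)$.

Given $R$, the $L^1$ Berry–Esseen theorem puts $\nu^{\mathrm T}V'-A$ within Wasserstein distance $Ca_n$ of $N(0,\sigma^2)$. By Lemma A.3(c), there is therefore a standard normal $N$, independent of $(R,A)$, such that

$$\nu^{\mathrm T}V\le A+\sigma(N+t_*)+o_p(1).$$

Under $P_{z-\delta}$, apply the same argument to $-V$, with a common sequence $a_n$. It gives

$$\nu^{\mathrm T}V\ge A+\sigma(N-t_*)-o_p(1).$$

We check that the $o_p(1)$ terms can be discarded when $|\nu|=1$. Fix a small $\gamma>0$ and an interval of length $\gamma$, and let $n$ be large. If some $|\nu_i|\ge\sqrt\gamma$, the conditional probability that $A+\sigma N$ falls in the interval is at most $\sup_xG([x,x+\sqrt\gamma])$. Otherwise it is at most $C\sqrt\gamma$, by the Berry–Esseen theorem. Both bounds tend to zero with $\gamma$, since $G$ has no atoms.

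When $|\nu(r)|=1$, define

$$h_+(r)=P\{A+\sigma(N+t_*)<c\mid R=r\},\qquad h_-(r)=P\{A+\sigma(N-t_*)>c\mid R=r\}.$$

When $\nu(r)=0$, define $h_+=1(c\ge0)$ and $h_-=1(c\le0)$. By (A.9),

$$P_{z+\delta}(\hat\mu\le z)\ge E_{z+\delta}h_+(R)-o(1),\qquad P_{z-\delta}(\hat\mu\ge z)\ge E_{z-\delta}h_-(R)-o(1).$$

The two laws of $R$ coincide if $G$ is symmetric. Otherwise $I(f)<\infty$, and their total variation distance tends to zero by Lemma A.3(b). It remains to bound $\pi_+h_++\pi_-h_-$ pointwise.

If $\sigma>0$, condition on $A$ and put $x=(c-A)/\sigma$. The sum becomes

$$\pi_+\Phi(x-t_*)+\pi_-\{1-\Phi(x+t_*)\},$$

which is at least the integral in (A.8). If $\sigma=0$, then either $\nu=0$ or $A\ne c$ almost surely. In both cases the sum is at least $\min(\pi_+,\pi_-)$, which also dominates that integral. This proves (A.8).

*Step 3: integration over the threshold.* Measure $\mu$, $\hat\mu$ and $z$ in units of $n^{-1/2}$. Let $\pi$ be the prior density, which has variance $v$ in these units. Let $\varphi_*$ be the $N(0,1/i^*)$ density. By (A.8), uniformly in $t\le T$,

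$$\begin{aligned}P(|\hat\mu-\mu|\ge t)&=\int\big\{\pi(z+t)P_{z+t}(\hat\mu\le z)+\pi(z-t)P_{z-t}(\hat\mu\ge z)\big\}\,\mathrm dz\\&\ge\iint\min_{\pm}\big\{\pi(z\pm t)\,\varphi_*(y-z\mp t)\big\}\,\mathrm dz\,\mathrm dy-o(1).\end{aligned}$$

The product $\pi(x)\varphi_*(y-x)$ is a marginal density in $y$ times a normal density in $x$ with variance $(i^*+1/v)^{-1}$. So the double integral equals $2\Phi(-t\sqrt{i^*+1/v})$. For $t>T$, this quantity is at most $2\Phi(-T\sqrt{i^*})$. Letting $T\to\infty$ slowly proves (9). ∎

### B Proofs of Theorem 3.2 and Corollary 3.1

**Lemma B.1.** *Let $(\mu,V,\varepsilon)$ be as in Theorem 3.1 and independent of a σ-field $\mathcal F$. Suppose that*

$$r(\vartheta,b)=\varepsilon+\{\mu-l(\vartheta,b)\}V+A(\vartheta,b),$$

*where $l$ is a fixed continuous affine functional, and the affine map $A$ and the program $\mathcal L$ are determined by $\mathcal F$. Then $\hat\mu=l(\hat\theta,\hat\beta)$ satisfies (9).*

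*Proof.* Condition on $\mathcal F$ and define

$$\Psi(r,x)=\inf\big\{\mathcal L(r+A(\vartheta,b),\vartheta,b):\ l(\vartheta,b)=x\big\}.$$

This function is convex, being a partial infimum of a convex function. The map $x\mapsto\Psi\{\varepsilon+(\mu-x)V,x\}$ is minimized at $\hat\mu$. A second minimizer $x$ would give a minimizing sequence for (2) along which $l=x$. That contradicts weak convergence to $(\hat\theta,\hat\beta)$. So Theorem 3.1 applies conditionally. Since $\kappa_n$ does not depend on $\Psi$, we may take expectations. ∎

**Proof of Theorem 3.2.** Let $(\theta_0,\beta_0)$ be the center of $U_{n,K}$. Take

$$\theta=\theta_0+\mu d,\qquad\beta=\beta_0-\mu\,d^{\mathrm T}g,\qquad\mu\sim N(0,v/n).$$

Put $V_i=d^{\mathrm T}\eta_i$, $\eta_i^\perp=\eta_i-\Sigma d\,V_i$ and $l(\vartheta,b)=d^{\mathrm T}\Sigma(\vartheta-\theta_0)$. The $i$th residual is

$$\varepsilon_i+\{\mu-l(\vartheta,b)\}V_i-(\eta_i^\perp+\langle g,X_i\rangle)^{\mathrm T}(\vartheta-\theta_0)-\langle X_i,b-\beta_0\rangle .$$

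Lemma B.1 applies, with $\mathcal F$ generated by the $X_i$, the $\eta_i^\perp$ and any independent data used by the program. Since $d^{\mathrm T}\Sigma d=1$,

$$\hat\mu-\mu=e^{\mathrm T}(\hat\theta-\theta)/(e^{\mathrm T}\Sigma^{-1}e)^{1/2}.$$

The prior mass outside $U_{n,K}$ does not depend on $n$ and tends to zero as $K\to\infty$. Apply (9) at $t/\sqrt{i^*}$, and let $n$, $K$ and $v$ tend to infinity in that order. ∎

**Proof of Corollary 3.1.** Use the same construction without $X$. Then $G$ is standard normal, whatever $p$ and $\Sigma$ are. By equivariance, the law of $\hat\theta-\theta$ does not depend on $\theta$. So we may let $v\to\infty$ in (9) with $n$ fixed. ∎

### C Proof of Theorem 3.3

Fix $\gamma\in(0,1)$ and put $\mathcal J=\{j:\gamma m<j<m\}$. Let $\theta=0$, and let $\beta_j=0$ for $j\notin\mathcal J$. For $j\in\mathcal J$, draw independently

$$\mu_j=\sqrt{\lambda_j}\,\beta_j\sim N(0,v_j/n),\qquad v_j=(1-\gamma)\{(m/j)^s-1\}/i^*.$$

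This is Pinsker's prior. By (5), $\sum_jj^{2s}\beta_j^2$ has mean at most $(1-\gamma)Q$. Each summand has mean $O(1/m)$, so the sum has variance $O(1/m)$. Hence $(\theta,\beta)\in\Theta$ with probability tending to one.

Write $g_j=\langle g,\phi_j\rangle\in\mathbb R^p$. The $i$th residual is

$$\varepsilon_i+\sum_k\sqrt{\lambda_k}\,(\beta_k-b_k-g_k^{\mathrm T}\vartheta)\,\xi_{ik}-\eta_i^{\mathrm T}\vartheta .$$

For $j\in\mathcal J$, apply Lemma B.1 with $V_i=\xi_{ij}$ and $l=\sqrt{\lambda_j}(b_j+g_j^{\mathrm T}\vartheta)$. Here $\mathcal F$ is generated by the program, the $\eta_i$, the other scores and the other coefficients. Note that

$$(1-\gamma)w_j/i^*\le(i^*+1/v_j)^{-1}\le1/i^*.$$

Integrating (9) against $2t\,\mathrm dt$ on $(0,T)$ gives

$$E\min\{n(\hat\mu_j-\mu_j)^2,T^2\}\ge(1-\gamma)c_Tw_j/i^*-T^2\kappa_n,$$

where $c_T=E\min(N^2,T^2i^*)$ for a standard normal $N$.

Define

$$U=\sum_{j\in\mathcal J}(n\lambda_j)^{-1}\min\{n(\hat\mu_j-\mu_j)^2,T^2\}.$$

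We have $\sum_{j<m}(n\lambda_j)^{-1}\le C\mathcal P_n$ and $\sum_{j\le\gamma m}(n\lambda_j)^{-1}\le C\gamma^{a+1}\mathcal P_n$. Therefore $U\le CT^2\mathcal P_n$ and

$$\liminf_{n\to\infty}E\big[U\,1\{(\theta,\beta)\in\Theta\}\big]/\mathcal P_n\ge(1-\gamma)(1-C\gamma^{a+1})c_T .$$

On the other hand,

$$U\le\sum_{j\in\mathcal J}(\hat\beta_j-\beta_j+g_j^{\mathrm T}\hat\theta)^2\le\Big(1+\sum_{j>\gamma m}|g_j|^2\Big)\ell=\{1+o(1)\}\ell .$$

So $U/\mathcal P_n\le\{1+o(1)\}\min(\ell/\mathcal P_n,M)$ whenever $M\ge CT^2$. Let $T\to\infty$, so that $c_T\to1$, and then let $\gamma\to0$. ∎

### D Proof of Theorem 3.4

Fix $q$, $\alpha$ and $K$, and take any sequence of parameters within $K/\sqrt n$ of $\Theta$. Discard the levels with zero weight, so that every $f_k$ is positive. Write $P_n$ for the sample mean, and put

$$r_n=(m/n)^{1/2},\qquad c_k^0=F^{-1}(\tau_k),\qquad\psi_k=\tau_k-1(\varepsilon\le c_k^0),\qquad\psi=\sum_k\omega_k\psi_k.$$

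Then $E\psi=0$ and $E\psi^2=\sigma_q^2$.

Let $W$ be the Gaussian vector formed by $Z$ and $(\xi_j)_{j<m}$. By (A3), the eigenvalues of $\Gamma=EWW^{\mathrm T}$ are bounded away from zero and infinity. We minimize jointly over the intercepts, in the local coordinates

$$u=\big(\vartheta-\theta,\ \{\sqrt{\lambda_j}(b_j-\beta_j)\}_{j<m}\big),\qquad v_k=c_k-c_k^0.$$

The residual at level $k$ is $\varepsilon-c_k^0-\Delta_k$, where

$$\Delta_k=v_k+u^{\mathrm T}W-\zeta,\qquad\zeta=\sum_{j\ge m}\sqrt{\lambda_j}\,\beta_j\xi_j .$$

We have $E\zeta^2\le Cr_n^2$ and $|E(W\zeta)|\le Cm^{-a/2}r_n=o(r_n)$.

*Step 1: linearization.* We use the following maximal inequality [22, Corollary 5.1]. Suppose a class of functions has envelope $B$, second moments at most $\sigma^2\le EB^2$, and uniform $L^2$ covering numbers at most $(C/x)^d$ at radius $x\|B\|_2$. Put $\Xi=\log(C\|B\|_2/\sigma)$. Then

$$E\sup|\sqrt n(P_n-E)h|\le C\Big\{(d\sigma^2\Xi)^{1/2}+n^{-1/2}d\,\Xi\,\big\|\max_{i\le n}B_i\big\|_2\Big\}.$$

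Apply it to the functions $A\{1(\varepsilon\le c_k^0+\Delta_k)-1(\varepsilon\le c_k^0)\}$. Here $A$ is an affine function of $W$ with coefficient norm at most one, and $|u|+|v|\le M_0r_n$ for a fixed $M_0$. By the usual bounds for half-spaces, we may take $d=O(m)$ and $B=1+|W|$. Since $f$ is bounded, we may take $\sigma^2=Cr_n$.

The resulting bound is $O\{(mr_n\log n)^{1/2}+m^{3/2}n^{-1/2}\log n\}$. It tends to zero because $2s+a+1>3$. Thus, uniformly over this class,

$$P_n\big[A\{1(\varepsilon\le c_k^0+\Delta_k)-\tau_k\}\big]=-P_n(A\psi_k)+E\big[A\{F(c_k^0+\Delta_k)-\tau_k\}\big]+o_p(n^{-1/2}). \tag{D.1}$$

Since $f$ is bounded and continuous and $E\Delta_k^4\le Cr_n^4$, the expectation in (D.1) equals $f_kE(A\Delta_k)+o(r_n)$.

*Step 2: the slope function.* Put $T=P_n(W\psi)$, and let $T_j=P_n(\xi_j\psi)$. Integrate (D.1) along segments and use $\sum_k\omega_kf_k=1$. On $|u|+|v|\le M_0r_n$, the objective equals, up to a constant and a uniform $o_p(r_n^2)$ term,

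$$-T^{\mathrm T}u+\tfrac12u^{\mathrm T}\Gamma u+\tfrac12\sum_k\omega_kf_kv_k^2+\tfrac12\sum_{j<m}(\tilde w_j^{-1}-1)(u_j+\sqrt{\lambda_j}\beta_j)^2. \tag{D.2}$$

The error term absorbs the last term of (6), which is $O(1/n)$ on this set, and the terms $v_kP_n\psi_k$ and $u^{\mathrm T}E(W\zeta)$.

Define $u^\circ$ to have zero $Z$-coordinates and

$$u_j^\circ=\tilde w_jT_j-(1-\tilde w_j)\sqrt{\lambda_j}\,\beta_j .$$

Because $\tilde w_j=1$ for $j\le\alpha m$, we have $|u^\circ|=O_p(r_n)$. At $(u^\circ,0)$ the gradient of (D.2) vanishes, except in the $Z$-coordinates. There it equals

$$-P_n(Z\psi)+\sum_{j<m}\sqrt{\lambda_j}\,g_ju_j^\circ=O_p(n^{-1/2})+O(m^{-a/2}r_n)=o_p(r_n).$$

The function (D.2) is uniformly strongly convex. Hence, for each fixed $x>0$, with probability tending to one the objective is larger on the sphere of radius $xr_n$ around $(u^\circ,0)$ than at its center. By convexity, every minimizer satisfies

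$$|\hat u-u^\circ|+|\hat v|=o_p(r_n).$$

Put $\beta^\circ=\sum_{j<m}\tilde w_j(\beta_j+T_j/\sqrt{\lambda_j})\phi_j$. Since $m^ar_n^2\asymp\mathcal P_n$, we obtain

$$|\hat\theta-\theta|^2+\|\hat\beta-\beta^\circ\|^2=o_p(\mathcal P_n).$$

By (5), $Qm^{-2s}=(ni^*)^{-1}\sum_jw_j(1-w_j)/\lambda_j$. Therefore

$$E\|\beta^\circ-\beta\|^2\le\{1+o(1)\}Qm^{-2s}+\frac{\sigma_q^2}n\sum_j\frac{\tilde w_j^2}{\lambda_j}\le\{1+o(1)\}\,i^*\sigma_q^2\,(1+C\alpha^{a+1})\,\mathcal P_n,$$

where $C$ does not depend on $q$ or $\alpha$. By Proposition 4.1, we can choose $q$ large and $\alpha$ small so that $i^*\sigma_q^2(1+C\alpha^{a+1})\le1+\gamma$. This proves (ii).

*Step 3: the scalar coefficients.* Put

$$\tilde\eta=Z-\sum_{j\le\alpha m}\sqrt{\lambda_j}\,g_j\xi_j.$$

This is a linear function of $W$ with bounded coefficients, and $E|\tilde\eta-\eta|^2\le Cm^{-a}$.

Moving $(\vartheta,b)$ in the directions $(x,-\sum_{j\le\alpha m}x^{\mathrm T}g_j\phi_j)$, for $x\in\mathbb R^p$, leaves the second term of (6) unchanged. The errors have a density, so almost surely at most $p+m+1$ residuals vanish at each level. The subgradient condition in these directions therefore gives

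$$\sum_k\omega_kP_n\big[\tilde\eta\{1(\varepsilon\le c_k^0+\hat\Delta_k)-\tau_k\}\big]=O_p\big(m\sqrt{\log n}/n\big)=o_p(n^{-1/2}).$$

Apply (D.1) to the left side. In its expectation term, replacing $\tilde\eta$ by $\eta$ costs $O(m^{-a/2}r_n)$, which is $o(n^{-1/2})$ because $a>1$. The same replacement in $P_n(\tilde\eta\psi_k)$ costs $o_p(n^{-1/2})$. Gaussian integration by parts gives, uniformly on the local set,

$$E\big[\eta\{F(c_k^0+\Delta_k)-\tau_k\}\big]=\Sigma(\vartheta-\theta)\,Ef(c_k^0+\Delta_k)=\{f_k+o(1)\}\,\Sigma(\vartheta-\theta).$$

Hence

$$\{1+o_p(1)\}\,\Sigma(\hat\theta-\theta)=P_n(\eta\psi)+o_p(n^{-1/2}).$$

The central limit theorem proves (i). Since the sequence of parameters was arbitrary, both conclusions hold uniformly. ∎
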